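# The Price of Synchronization in a Proportionate Flexible Flow Shop of Batching Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jobs in a batch must start together. We ask how much this requirement alone can cost in a proportionate flexible flow shop of batching machines (PFFB). The *price of synchronization* compares an optimal schedule with an optimal schedule of the shop in which every slot of every batching machine works independently. For makespan and total completion time, we prove that the worst-case price is $2-\Theta(1/\sqrt{\log s})$ with at most $s$ stages and $2-\Theta(1/\sqrt d)$ with at most $d$ distinct processing times. The lower bounds need neither release dates nor parallel machines. The upper bounds are achieved online by periodic timetables that depend only on the processing times. For the makespan with at most two distinct processing times, the worst-case price is exactly the golden ratio. The same bounds describe how much reordering the stages can change the optimal makespan.

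## 1 Introduction

A pipetting robot that treats eight samples at once has the same throughput as eight equally fast devices that treat one sample each. The robot is less flexible, however: a sample that just misses a run must wait, even if seven slots are empty. In a long production line, such as those used for individualized medicaments, these waiting times can accumulate. We study how much of this loss remains when the line is planned optimally, with all orders known in advance.

We use the model of Hertrich et al. (2022). Jobs $J_1,\dots,J_n$ with release dates $0\le r_1\le\dots\le r_n$ visit stages $S_1,\dots,S_s$ in this order. Stage $S_i$ has $m_i$ identical machines. A machine processes one *batch* of at most $b_i$ jobs at a time. The jobs of a batch start together and finish $p_i>0$ time units later. Writing $C_j$ for the time at which $J_j$ leaves the last stage, we minimize the makespan $C_{\max}$ or the total completion time $\sum C_j$. In three-field notation, the problem is
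$$FFs\mid r_j,\ p_{ij}=p_i,\ p\text{-batch},\ b_i\mid f,\qquad f\in\{C_{\max},\ \textstyle\sum C_j\}.$$

The *corresponding instance without batching* has $B_i=m_ib_i$ machines of capacity one at stage $S_i$, and otherwise the same data. We define the **price of synchronization** of an instance as its optimal value divided by the optimal value without batching. The price of a class of instances is the supremum over its members.

Throughout, $d$ is the number of distinct values among $p_1,\dots,p_s$. We write $P_i=p_1+\dots+p_i$, $P_0=0$, $P=P_s$, $[s]=\{1,\dots,s\}$, $x^+=\max\{x,0\}$ and $\varphi=\frac{1+\sqrt5}{2}$. Logarithms have base two.

**Example 1** (Hertrich et al. 2022). Take two jobs released at time zero and three single-machine stages with $(p_1,p_2,p_3)=(b_1,b_2,b_3)=(1,2,1)$. Without batching, the second job follows the first at distance one and finishes at time 5. With batching, the jobs either share the middle machine or use it one after the other. Both choices give makespan 6, so the price is $6/5$.

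### 1.1 Our Results

The analysis of the Never-Wait algorithm by Hertrich et al. (2022) shows that the price is at most 2. That algorithm does no planning at all, so one might expect an optimal schedule to do much better. We show that in the worst case it does not, and we determine how fast the price approaches 2. Table 1 lists the results.

| objective | instances | lower bound | upper bound | reference |
|---|---|---|---|---|
| $C_{\max}$ | one processing time | $1$ | $1$ | Theorem 14 |
| $C_{\max}$ | at most two processing times | $\varphi$ | $\varphi$ | Theorem 16 |
| $C_{\max}$, $\sum C_j$ | at most $d$ processing times, $d\ge2$ | $2-\frac{2}{\sqrt{d-1}}$ | $2-\frac{c}{\sqrt d}$ | Theorem 5, Corollary 12 |
| $C_{\max}$, $\sum C_j$ | at most $s$ stages, $s\ge5$ | $2-\frac{2}{\sqrt{\log s-2}}$ | $2-\frac{c}{\sqrt{\log s+3}}$ | Theorem 5, Corollary 12 |

*Table 1. The price of synchronization. Here $c=5\cdot10^{-7}$; we have not tried to optimize this constant.*

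The lower bounds use one machine per stage, no release dates, and $p_i=b_i$, so all stages have the same throughput. The upper bounds allow arbitrary machine numbers, capacities and release dates.

We use two algorithms for the upper bounds. The *Timetable algorithm* starts each stage periodically. With random offsets, it achieves the last two rows of the table with probability greater than $1/2$, simultaneously for all job sequences. The *Window algorithm* is an offline algorithm that deliberately leaves capacity unused. It gives the first two rows.

Without batching, the order of the stages does not affect the optimal makespan. With batching, the bounds of Table 1 are also bounds on the largest factor by which the order can change it (Corollary 17). In particular, no lower bound that ignores the order of the stages can certify an approximation ratio below 2 for the makespan on all instances.

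### 1.2 Overview of this Paper

Section 2 reviews the literature, and Section 3 recalls the solution of the instance without batching. Section 4 proves the general lower bounds, and Section 5 the matching upper bounds. Section 6 treats two processing times. Section 7 discusses the order of the stages, and Section 8 concludes.

## 2 Literature

For one machine per stage, two-stage problems were solved by Ahmadi et al. (1992) and Sung and Yoon (1997). Hertrich et al. (2020) give a dynamic program that is polynomial for every fixed number of stages. Sung et al. (2000) develop heuristics for arbitrarily many stages and evaluate them against a lower bound on the makespan.

The closest work is that of Hertrich et al. (2022). They introduce the instance without batching as a lower bound, show that it dominates the bound of Sung et al., and observe with Example 1 that it is not always attained. They prove that the Never-Wait algorithm finishes every job at most $P$ time units later than this bound. For two stages, their $t$-Switch algorithm stays within a factor $\varphi$ of it. Their lower bounds of $\varphi$ and 2, like that of Zhang et al. (2003), exploit the ignorance of an online algorithm. They say nothing about optimal schedules. To the best of our knowledge, the worst-case price has not been studied before, and for the makespan the published results place it only between $6/5$ and 2.

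The fact that stations with constant service times and no batching can be interchanged goes back to Avi-Itzhak (1965) and Friedman (1965).

We borrow several ideas. Periodic starting instants are used at the first stage of the $t$-Switch algorithm; we use them at every stage and analyze how the offsets interact. Section 5.2 combines the first moment method with two standard tools from analysis: Lipschitz truncation through a covering argument, and summation of squared deviations from chords over all scales, as in Jones (1990). The square root in our bounds parallels the fact that the maximal variation of a bounded $k$-step martingale has order $\sqrt k$ (Mertens and Zamir 1977). We prove the statements that we need from these techniques.

## 3 The Instance without Batching

Put $c^*_{0j}=r_j$, put $c^*_{ij}=-\infty$ for $j\le0$, and define
$$c^*_{ij}=\max\{c^*_{(i-1)j},\ c^*_{i(j-B_i)}\}+p_i,\qquad C_j^*=c^*_{sj}.$$
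Hertrich et al. (2022) show that these are the completion times of an optimal schedule without batching. The optimal values of that instance are thus $C_n^*$ and $\sum_j C_j^*$, and they are lower bounds for the PFFB.

**Lemma 2.** *We have $C_j^*=P+x_j$, where*
$$x_j=\max\Big\{r_{j'}+\sum_i k_ip_i\ \Big|\ k_1,\dots,k_s\in\mathbb Z_{\ge0},\ \ j'=j-\sum_i k_iB_i\ge1\Big\}.$$
*In particular, $C_j^*$ does not depend on the order of the stages. Moreover, $x_j$ is nondecreasing in $j$, $x_j\ge r_j$, and $x_{j+B_i}\ge x_j+p_i$ whenever $j+B_i\le n$.*

*Proof.* Unroll the recursion, and let $k_i$ count how often the second argument of the maximum is used at stage $S_i$. This gives the formula, from which the other claims follow directly. ∎

## 4 Lower Bounds for the Price of Synchronization

We first bound the number of jobs that can pass a single batching machine in the middle of a line. We then apply this bound to a recursive version of Example 1.

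Let $S(q)$ be a stage with one machine whose processing time and capacity both equal the positive integer $q$. A *line* is a sequence of such stages. If a line contains $S(1)$ and all release dates are zero, Lemma 2 gives
$$C_j^*=P+j-1.\tag{1}$$
For a line $\Lambda$, let $\nu_\Lambda(T)$ be the largest number of jobs that can be processed completely by $\Lambda$ within a time interval of length $T$. For $T<0$, put $\nu_\Lambda(T)=0$. Clearly $\nu_{S(1)}(T)\le T^+$.

**Lemma 3.** *Let $\Lambda$ be the concatenation $\Lambda'\,S(q)\,\Lambda''$. For every $T\in\mathbb R$ and every closed interval $I$ of length $q$, there is a $t\in I$ with*
$$\nu_\Lambda(T)\le\nu_{\Lambda'}(t)+\nu_{\Lambda''}(T-2q-t).$$

*Proof.* We may assume $T\ge0$. Consider a schedule for $\nu_\Lambda(T)$ jobs within $[0,T]$. The open intervals $(g-q,g)$, where $g$ ranges over the batch starts on the middle stage, are pairwise disjoint. Since $I$ is connected and fits into none of them, some $t\in I$ is not covered. Hence no batch starts on this stage during $(t,t+q)$.

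A job that starts the middle stage by time $t$ has passed $\Lambda'$ within $[0,t]$. Every other job starts it at time $t+q$ or later, and therefore passes $\Lambda''$ within $[t+2q,T]$. ∎

Define the *ruler lines* by
$$R_0=S(1),\qquad R_k=R_{k-1}\,S(2^k)\,R_{k-1}.$$
Thus $R_1$ is the line of Example 1, and $R_2$ has processing times $1,2,1,4,1,2,1$. The line $R_k$ has $s=2^{k+1}-1$ stages, $d=k+1$ distinct processing times, and $P=(k+1)2^k$. Its output is bounded in terms of a random walk.

**Lemma 4.** *Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $\{1,3\}$, and let $Z_k=2^k(\xi_1+\dots+\xi_k)$. Then $\nu_{R_k}(T)\le\mathbb E(T-Z_k)^+$ for all $k\ge0$ and $T\in\mathbb R$.*

*Proof.* We use induction on $k$. Write $F_k(T)=\mathbb E(T-Z_k)^+$. The case $k=0$ is clear.

For $k\ge1$, apply Lemma 3 with $q=2^k$ and $I=\big[\frac{T-3q}2,\frac{T-q}2\big]$. The function $t\mapsto F_{k-1}(t)+F_{k-1}(T-2q-t)$ is convex and has the same value at both ends of $I$. Hence
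$$\begin{aligned}\nu_{R_k}(T)&\le F_{k-1}\Big(\frac{T-q}2\Big)+F_{k-1}\Big(\frac{T-3q}2\Big)\\&=\tfrac12\,\mathbb E(T-q-2Z_{k-1})^++\tfrac12\,\mathbb E(T-3q-2Z_{k-1})^+.\end{aligned}$$
This equals $F_k(T)$ because $Z_k=2Z_{k-1}+q\xi_k$. ∎

**Theorem 5.** *Let $k\ge1$. The line $R_k$ with $n=\lceil2^k\sqrt k\,\rceil$ jobs released at time zero has price at least*
$$\frac{2k}{k+\sqrt k+1}\ \ge\ 2-\frac2{\sqrt k}$$
*for both makespan and total completion time.*

*Proof.* The variable $Z_k$ has mean $\mu=2k\cdot2^k$ and variance $k4^k\le n^2$. Put $T=\mu+n$. By Lemma 4, every feasible schedule satisfies
$$\begin{aligned}nT-\sum_jC_j&\le\sum_j(T-C_j)^+=\int_{-\infty}^T|\{j: C_j\le t\}|\,dt\\&\le\int_{-\infty}^T\mathbb E(t-Z_k)^+\,dt\le\tfrac12\,\mathbb E(T-Z_k)^2=\tfrac12(n^2+k4^k)\le n^2.\end{aligned}$$
Thus $\sum C_j\ge n\mu$, which also implies $C_{\max}\ge\mu$. On the other hand, (1) gives $C_j^*\le(k+1+\sqrt k)2^k$ for every $j$. This proves the first bound. The second follows from $(k+\sqrt k+1)(1-1/\sqrt k)=k-1/\sqrt k\le k$. ∎

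The choices $k=d-1$ and $k=\lfloor\log(s+1)\rfloor-1$ give the lower bounds in the last two rows of Table 1.

## 5 The Timetable Algorithm

We now show that the square root in Theorem 5 is the correct order. First we reduce the analysis of a periodic timetable to a shortest walk problem on the real line. Then we prove that random offsets make every such walk long.

### 5.1 Timetables and walks

**Definition 6.** Given offsets $\alpha_i\in[0,p_i)$, let $G_i=\alpha_i+p_i\mathbb Z$. The *Timetable algorithm* starts batches at stage $S_i$ only at the instants in $G_i+2P_{i-1}$. At each such instant it starts as many available jobs as possible, up to $B_i$, in order of their indices. The *walk length* of the timetable is
$$\Delta=\min\Big\{\sum_{i=1}^s|y_i-y_{i-1}|\ \Big|\ y_0=0,\ \ y_i\in G_i\text{ for all }i\in[s]\Big\}.$$

The algorithm works online. The number $\Delta$ depends on neither the jobs nor the capacities.

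**Lemma 7.** *For every job $J_j$, the Timetable algorithm achieves*
$$C_j\le\Big(2-\frac{\Delta}{P+\Delta}\Big)C_j^*.$$

*Proof.* We trace a critical path backwards from the last operation of $J_j$. Suppose the current job $J_l$ starts the current stage $S_i$ at time $\tau$.

- If it arrived there after time $\tau-p_i$, we move to its operation at the previous stage, or stop if $i=1$.
- Otherwise, $B_i$ jobs with smaller indices were started at time $\tau-p_i$. Since jobs start in index order and at most $B_i$ start at time $\tau$, the job $J_{l-B_i}$ is among them. We move to that job and stay at $S_i$.

Let $k_i$ count the moves of the second kind at $S_i$. Let $w_i\in[0,p_i)$ and $g_i$ be the waiting time and starting time at $S_i$ of the job with which the trace leaves that stage. The trace ends at the job with index $j'=j-\sum_i k_iB_i$, and
$$g_i=r_{j'}+\sum_{l<i}\big(w_l+(k_l+1)p_l\big)+w_i,\qquad C_j=g_s+(k_s+1)p_s.$$
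Put $X=r_{j'}+\sum_ik_ip_i$ and $Y=\sum_i(p_i-w_i)$. Then $C_j=2P+X-Y$, and Lemma 2 gives $C_j^*\ge P+X$. The points
$$y_i=g_i-2P_{i-1}-p_i=r_{j'}+\sum_{l<i}k_lp_l-\sum_{l\le i}(p_l-w_l)$$
satisfy $y_i\in G_i$. Starting from $y_0=0$, they form a walk of length at most $X+Y$. Hence $X+Y\ge\Delta$. Together with $Y\ge0$, this yields
$$C_j\le2C_j^*-\Delta\qquad\text{and}\qquad C_j\le C_j^*+P.$$
Add these inequalities with weights $\frac P{P+\Delta}$ and $\frac\Delta{P+\Delta}$. ∎

### 5.2 Random offsets force a long walk

Let $\bar p_i=2^{\lfloor\log p_i\rfloor}$, so that $p_i/2<\bar p_i\le p_i$. Let $\pi_1>\dots>\pi_K$ be the distinct values of $\bar p_i$. The indices $i$ with $\bar p_i=\pi_h$ form *class* $h$.

**Theorem 8.** *If the offsets are chosen independently and uniformly, then with probability greater than $1/2$,*
$$\Delta\ge\frac{P}{6\cdot10^5\sqrt K}.$$

The idea is to predict the points of a walk one at a time by linear interpolation. Since the grids $G_i$ are random, every walk has large prediction errors. A short walk, in contrast, has small errors once a few stages are discarded.

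Place stage $S_i$ at position $t_i=P_{i-1}+p_i/2$, and put $t_0=0$ and $t_{s+1}=P$. A *partial walk* $(H,y)$ consists of a set $H\subseteq[s]$ and points $y_i\in G_i$ for $i\in H$. We always put $y_0=y_{s+1}=0$.

Within each class, number the elements of $H$ from left to right by $1,2,\dots$. The *rank* of an element is the largest $\rho$ such that $2^\rho$ divides its number. Starting from $\{0,s+1\}$, insert the elements of $H$ one by one: by increasing class, within a class by decreasing rank, and within a rank from left to right. This order depends on $H$ but not on $y$ or the offsets.

When $i$ is inserted, let $u(i)<i<v(i)$ be its nearest neighbors among the indices already present. Let $\kappa_i$ be the vertical distance of $(t_i,y_i)$ from the segment joining $(t_{u(i)},y_{u(i)})$ and $(t_{v(i)},y_{v(i)})$. Define the *error* at stage $i$ by
$$\eta_i=\begin{cases}\sqrt{\kappa_i/p_i}&\text{if }i\in H,\\1&\text{if }i\notin H.\end{cases}$$

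We prove three lemmas about partial walks.

**Lemma 9.** *With probability greater than $1/2$, every partial walk satisfies $\sum_{i=1}^s\bar p_i\eta_i>P/12$.*

*Proof.* Let $U_h$ be the union of the first $h$ classes, and let $N_h=|U_h|$. The errors on $U_h$ depend only on the restriction of the partial walk to $U_h$. Define
$$W_h=\sum_{H\subseteq U_h}\ \sum_{y\in\prod_{i\in H}G_i}\exp\Big(-6\sum_{i\in U_h}\eta_i\Big).$$
Fix $H$. Taking the expectation turns the inner sum into an integral over $\mathbb R^H$ with respect to $\prod_{i\in H}dy_i/p_i$. We integrate in reverse insertion order. The prediction for $y_i$ depends only on points inserted earlier, so each $i\in H$ contributes the factor
$$\int_{\mathbb R}e^{-6\sqrt{|z|}}\,dz=\frac19.$$
Each $i\in U_h\setminus H$ contributes $e^{-6}$. Summing over $H$ gives $\mathbb EW_h=(\frac19+e^{-6})^{N_h}$. By Markov's inequality,
$$\Pr\big(W_h\ge e^{-N_h}\big)\le\Big(\frac e9+e^{-5}\Big)^{N_h}<3^{-N_h}.$$

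The $N_h$ are distinct positive integers, so these probabilities sum to less than $1/2$. If none of these events occurs, every partial walk satisfies $\sum_{i\in U_h}\eta_i\ge N_h/6$ for all $h$. With $\pi_{K+1}=0$, we conclude
$$\sum_i\bar p_i\eta_i=\sum_{h=1}^K(\pi_h-\pi_{h+1})\sum_{i\in U_h}\eta_i\ \ge\ \frac16\sum_i\bar p_i>\frac P{12}.\qquad∎$$

For $\varepsilon>0$, call a partial walk *$\varepsilon$-flat* if $|y_v-y_u|\le\varepsilon|t_v-t_u|$ for all $u,v\in H\cup\{0,s+1\}$.

**Lemma 10.** *Every $\varepsilon$-flat partial walk satisfies $\sum_{i\in H}\bar p_i\eta_i\le\frac52P\,(\varepsilon\sqrt K)^{1/2}$.*

*Proof.* Put $\ell_i=t_{v(i)}-t_{u(i)}$. During the insertion process, let $f$ be the piecewise linear function through the points $(t_i,y_i)$ present so far. Inserting $i$ adds a tent function of height $\pm\kappa_i$ on an interval where $f'$ is constant. The derivative of the tent has integral zero. Therefore $\int_0^P(f')^2$ increases by
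$$\frac{\kappa_i^2}{t_i-t_{u(i)}}+\frac{\kappa_i^2}{t_{v(i)}-t_i}\ \ge\ \frac{4\kappa_i^2}{\ell_i}.$$
At the end of the process we have $|f'|\le\varepsilon$, so
$$\sum_{i\in H}\frac{\kappa_i^2}{\ell_i}\le\frac{\varepsilon^2P}4.\tag{2}$$

Let $H_\rho$ be the set of elements of rank $\rho$. Between two elements of the same class and rank lies an element of that class with higher rank, which is inserted before both. Hence, within one class, the intervals $(t_{u(i)},t_{v(i)})$ for $i\in H_\rho$ are disjoint. Also, at most a fraction $2^{-\rho}$ of each class belongs to $H_\rho$. It follows that
$$\sum_{i\in H_\rho}\ell_i\le KP,\qquad\sum_{i\in H_\rho}\bar p_i\le2^{-\rho}P.$$

By (2) and the Cauchy–Schwarz inequality, $\sum_{i\in H_\rho}\kappa_i\le\varepsilon P\sqrt K/2$. A second application of Cauchy–Schwarz gives
$$\sum_{i\in H_\rho}\bar p_i\eta_i\le\sum_{i\in H_\rho}\sqrt{\bar p_i\kappa_i}\le2^{-(\rho+1)/2}P\,(\varepsilon\sqrt K)^{1/2}.$$
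Finally, $\sum_{\rho\ge0}2^{-(\rho+1)/2}=1+\sqrt2<\frac52$. ∎

**Lemma 11.** *For all offsets and every $\varepsilon>0$, there is an $\varepsilon$-flat partial walk with $\sum_{i\in[s]\setminus H}p_i\le8\Delta/\varepsilon$.*

*Proof.* Take a walk of length $\Delta$ and append $y_{s+1}=0$. The resulting walk has length at most $2\Delta$. For $0\le u<v\le s+1$, call the interval $[t_u,t_v]$ *steep* if $|y_v-y_u|>\varepsilon(t_v-t_u)$. Let $H$ consist of those $i\in[s]$ for which $t_i$ lies in no steep interval. Since $[t_0,t_{s+1}]$ is not steep, the restriction of the walk to $H$ is $\varepsilon$-flat.

Choose a minimal family of steep intervals with the same union as all steep intervals. No point lies in three of its members, so each step of the walk is counted at most twice. The total length of the family is therefore at most $4\Delta/\varepsilon$. The stages placed in an interval $[t_u,t_v]$ have total processing time at most $2(t_v-t_u)$, which proves the claim. ∎

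*Proof of Theorem 8.* Suppose the conclusion of Lemma 9 holds, and put $\varepsilon=1/(2500\sqrt K)$. Applying Lemmas 9 and 10 to the partial walk of Lemma 11 gives
$$\frac P{12}<\frac P{20}+\frac{8\Delta}\varepsilon.$$
Hence $\Delta>\varepsilon P/240=P/(6\cdot10^5\sqrt K)$. ∎

### 5.3 The resulting guarantee

**Corollary 12.** *Fix $p_1,\dots,p_s$, and let $D=\min\{d,\log s+3\}$ and $c=5\cdot10^{-7}$. With probability greater than $1/2$ over independent uniform offsets, the Timetable algorithm achieves*
$$C_j\le\Big(2-\frac c{\sqrt D}\Big)C_j^*$$
*simultaneously for all machine numbers, capacities, job sequences and jobs. In particular, the price for makespan and total completion time is at most $2-c/\sqrt D$.*

*Proof.* If $D=d$, apply Theorem 8 and use $K\le d$.

Otherwise, apply Theorem 8 to the subsequence of stages with $p_i\ge P/(2s)$. These stages have total processing time at least $P/2$. Their values $\bar p_i$ lie in $(P/(4s),P]$, so they form at most $\log s+3$ classes. By the triangle inequality, omitting grids cannot increase the walk length.

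In both cases, $\Delta\ge P/(1.2\cdot10^6\sqrt D)$ with probability greater than $1/2$. Then $\Delta/(P+\Delta)\ge c/\sqrt D$, and Lemma 7 applies. ∎

## 6 The Exact Price for Two Processing Times

Corollary 12 has the right order of magnitude but says little for small $d$. In this section we give a second upper bound for the makespan and show that it is exact for $d\le2$.

### 6.1 The Window algorithm

Let $q_1,\dots,q_d$ be the distinct processing times, and fix $\theta\in(0,1]$. We may assume that the $q_h$ are rational. Indeed, rounding them up by a factor of at most $1+\varepsilon$ does not decrease the optimal makespan, and it increases $P$ and $x_n$ by at most that factor.

Given a shift $\beta_h$, the *$q_h$-windows* are the intervals $(\omega-\theta q_h,\omega]$ with $\omega\in\beta_h+q_h\mathbb Z$. Let $A$ be the set of points that lie in a $q_h$-window for every $h$. Put $T=\theta^{1-d}x_n$, with $x_n$ as in Lemma 2. We claim that the shifts can be chosen such that
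$$\lambda(A\cap[t,T])\ge\theta^d(T-t)\qquad\text{for all }t\le T,\tag{3}$$
where $\lambda$ denotes Lebesgue measure.

The set $A$ is periodic. For independent uniform shifts, its expected density is $\theta^d$. Fix shifts for which its density $\delta$ is at least $\theta^d$. The function $t\mapsto\int_0^t(\mathbf 1_A-\delta)$ is continuous and periodic, so it attains a maximum. Translating all windows so that a maximizer moves to $T$ gives (3).

**Definition 13.** The *Window algorithm* chooses shifts satisfying (3). It assigns to job $J_j$ the smallest $a_j\le T$ with
$$\lambda(A\cap[a_j,T])=\theta(x_n-x_j).$$
It starts $J_j$ at stage $S_i$ at time $\omega_{ij}+(1+\theta)P_{i-1}$, where $\omega_{ij}$ is the right end of the $p_i$-window containing $a_j$.

The point $a_j$ exists by (3) and continuity. By minimality, it is a limit from the left of points of $A$. Since windows are closed on the right, we have $a_j\in A$, so $\omega_{ij}$ is well defined.

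**Theorem 14.** *For every $\theta\in(0,1]$, the optimal makespan is at most $(1+\theta)P+\theta^{1-d}x_n$. Consequently, the price for the makespan is $1$ if $d=1$. For $d\ge2$, it is at most the root $\gamma_d\in(1,2)$ of*
$$\gamma(\gamma-1)^{d-1}=1.$$

*Proof.* We check that the Window algorithm produces a feasible schedule.

*Release dates.* By (3), $\theta(x_n-x_j)\ge\theta^d(T-a_j)$. Hence $a_j\ge\theta^{1-d}x_j\ge r_j$, and $J_j$ starts at time $\omega_{1j}\ge a_j$.

*Order of operations.* Since $a_j\le\omega_{ij}<a_j+\theta p_i$, job $J_j$ is processed at stage $S_i$ within the interval
$$[\,a_j+(1+\theta)P_{i-1},\ a_j+(1+\theta)P_i\,].$$
Thus each operation ends before the next one starts, and the makespan is at most $T+(1+\theta)P$.

*Capacities.* Distinct starting times at $S_i$ differ by at least $p_i$. If $J_j$ and $J_l$ start there together, then
$$\theta|x_j-x_l|\le|a_j-a_l|<\theta p_i.$$
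Lemma 2 now implies $|j-l|<B_i$. So at most $B_i$ jobs start together, and they fit on the $m_i$ machines.

Recall that $C_n^*=P+x_n$. For $d=1$, let $\theta$ tend to zero. For $d\ge2$, take $\theta=\gamma_d-1$, so that $1+\theta=\theta^{1-d}=\gamma_d$. ∎

For example, $\gamma_2=\varphi$, $\gamma_3<1.755$ and $\gamma_4<1.82$.

### 6.2 A matching instance

For an integer $q\ge2$, define the *alternating lines* by
$$L_1=S(1),\qquad L_{M+1}=L_M\,S(q)\,S(1).$$

**Lemma 15.** *For all $M\ge1$ and $T\in\mathbb R$,*
$$\frac{\nu_{L_M}(T)}q\le\frac{(T/q-M+2)^2}{4M}+\sum_{l=1}^{M-1}\frac1{4l}.$$

*Proof.* We use induction on $M$. The case $M=1$ follows from $x^+\le(x+1)^2/4$.

For the step from $M$ to $M+1$, put $z=T/q-M+1$. If $z<0$, no job can pass $L_{M+1}$ in time $T$, and we are done. Otherwise, let
$$\theta=\min\Big\{1,\frac z{2M+2}\Big\},\qquad u_0=z-(2M+2)\theta.$$
Then $u_0\ge0$, and $u_0=0$ unless $\theta=1$.

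Apply Lemma 3 to $L_M\,S(q)\,S(1)$, choosing $I$ such that $u=(T-2q-t)/q$ ranges over $[u_0+\theta-1,\ u_0+\theta]$. For the resulting $t$, put $z'=t/q-M+2=z-1-u$. By the induction hypothesis, it suffices to show
$$\frac{z'^2}{4M}+u^+\le\frac{z^2}{4(M+1)}+\frac1{4M}.$$

We have $u^+\le\theta(u+1-\theta)$. For $\theta<1$, this follows from convexity, with equality at both ends of $[\theta-1,\theta]$. For $\theta=1$, it holds because $u\ge0$. Substituting $u+1=z-z'$ gives
$$\frac{z'^2}{4M}+u^+\le\frac{(z'-2M\theta)^2}{4M}+\theta z-(M+1)\theta^2.$$
Here $z'-2M\theta=u_0+2\theta-1-u$ lies in $[\theta-1,\theta]$, so the first term is at most $1/(4M)$. The remaining two terms sum to at most $z^2/(4(M+1))$. ∎

**Theorem 16.** *For the makespan, the class of PFFB instances with at most two distinct processing times has price of synchronization exactly $\varphi$.*

*Proof.* Theorem 14 gives the upper bound. For the lower bound, take $L_M$ with $q=M$, and release $n=\lceil M^2/\varphi^2\rceil$ jobs at time zero. Then $P=M^2$, and (1) gives $C_n^*\le(1+\varphi^{-2})M^2$.

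Let $T\ge P$ be the optimal makespan, and put $z=T/M-M+2>0$. Lemma 15 gives $z^2\ge4n-O(M\log M)$. As $M\to\infty$, we obtain
$$T=M(z+M-2)\ge\big(1+2/\varphi-o(1)\big)M^2.$$
The claim follows from $1+2/\varphi=\varphi+1/\varphi=\varphi(1+\varphi^{-2})$. ∎

## 7 The Order of the Stages

Define the *reordering factor* of an instance as the largest ratio between the optimal makespans of two arrangements of its stages.

**Corollary 17.** *For each class of instances in Table 1, the supremum of the reordering factor lies between the bounds stated there. In particular, it is $\varphi$ for at most two distinct processing times and $2-\Theta(1/\sqrt{\log s})$ for at most $s$ stages.*

*Proof.* All arrangements have the same $s$ and $d$ and, by Lemma 2, the same lower bound $C_n^*$. This gives the upper bounds.

For the lower bounds, sort the stages of $R_k$ or $L_M$ by nondecreasing processing time, so that $p_i$ divides $p_{i+1}$. Let $j(i)$ be the smallest index $l\ge j$ such that $p_i$ divides $n-l$. Start $J_j$ at stage $S_i$ at time $P_{i-1}+j(i)-1$.

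Batches at $S_i$ then contain at most $p_i=b_i$ jobs and start at least $p_i$ apart. Since $j(i)\le j(i+1)$, the schedule is feasible. Its makespan is $P+n-1=C_n^*$. The reordering factor is therefore at least the price established in Theorem 5 or Theorem 16, respectively. ∎

**Remark 18.** Consider any lower bound on the optimal makespan that is invariant under reordering the stages. On the instances of Theorem 5, it is at most the optimum of the sorted line, which is $C_n^*$. Every feasible schedule for $R_k$ thus exceeds it by a factor of at least $2-2/\sqrt k$.

## 8 Conclusion

Requiring the jobs of a batch to start together can nearly double the makespan and the total completion time, even with complete information and equal throughput at all stages. Hence no algorithm can improve on the constant 2 of the Never-Wait algorithm when it is measured against the instance without batching. This is a statement about the benchmark. It is not a lower bound on competitive or approximation ratios against the true optimum.

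Coming close to 2 requires a long and heterogeneous line. For a price of $2-\varepsilon$, $\Theta(\varepsilon^{-2})$ distinct processing times and $2^{\Theta(\varepsilon^{-2})}$ stages are necessary and sufficient.

Some questions remain open. The constants in our general bounds are far apart, and we do not know the exact price for three processing times. Our lower bounds also use only one machine per stage. It would be interesting to know how far the price drops when every stage has several.

## References

Ahmadi JH, Ahmadi RH, Dasu S, Tang CS (1992) Batching and scheduling jobs on batch and discrete processors. *Operations Research* 40:750–763

Avi-Itzhak B (1965) A sequence of service stations with arbitrary input and regular service times. *Management Science* 11:565–571

Friedman HD (1965) Reduction methods for tandem queuing systems. *Operations Research* 13:121–131

Hertrich C, Weiß C, Ackermann H, Heydrich S, Krumke SO (2020) Scheduling a proportionate flow shop of batching machines. *Journal of Scheduling* 23; arXiv:2006.09872

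Hertrich C, Weiß C, Ackermann H, Heydrich S, Krumke SO (2022) Online algorithms to schedule a proportionate flexible flow shop of batching machines. *Journal of Scheduling* 25; arXiv:2005.03552

Jones PW (1990) Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae* 102:1–15

Mertens JF, Zamir S (1977) The maximal variation of a bounded martingale. *Israel Journal of Mathematics* 27:252–276

Sung CS, Kim YH, Yoon SH (2000) A problem reduction and decomposition approach for scheduling for a flowshop of batch processing machines. *European Journal of Operational Research* 121:179–192

Sung CS, Yoon SH (1997) Minimizing maximum completion time in a two-batch-processing-machine flowshop with dynamic arrivals allowed. *Engineering Optimization* 28:231–243

Zhang G, Cai X, Wong CK (2003) Optimal on-line algorithms for scheduling on parallel batch processing machines. *IIE Transactions* 35:175–181
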